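# Concurrent Updates of Routing and Flow Control Variables under Propagation Delays: A Local Stepsize Condition That Is Sharp up to a Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Elastic sessions share a network in which every router splits its traffic, by destination, over a fixed loop-free set of next hops. The goal is to maximize total utility less a strictly convex cost for each link. We study a slotted fluid model in which traffic and distance-vector messages suffer arbitrary constant delays. Session rates, routing fractions and link prices are all updated in every slot. Sources take proximal steps, routers use exponential weights, and links adapt their prices at unrelated speeds below known ceilings. A router or source whose longest round trip to the destination is $T$ uses the constant stepsize $g(T)/M$. Here $g$ is nonincreasing, and $M$ bounds the downstream prices and their sensitivity to load. We prove that some positive multiple of $g$ makes the optimum stable and globally attracting, on every such network and for all link speeds, if and only if $\sum_T Tg(T)^2<\infty$. No separation of timescales is needed. In particular, the rule $g(T)=\varepsilon/T$ is unstable on some network for every $\varepsilon>0$. It becomes safe, with $\varepsilon=1/10$, when $T$ is the longest end-to-end round trip of a session that can use the router.**

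***Index Terms*—Optimal routing, optimal rate control, hop-by-hop multipath routing, propagation delays, global stability.**

## I. Introduction

Let a set $\mathcal S$ of elastic sessions share a digraph $\mathcal G(\mathcal N,\mathcal L)$. Session $s$ sends at rate $x_s$, and each router divides its traffic among its outgoing links according to the destination alone. With $w_l$ denoting the load on link $l$, the operating point is judged by

$$f=\sum_{s\in\mathcal S}U_s(x_s)-\sum_{l\in\mathcal L}\phi_l(w_l),\tag{1}$$

where $U_s$ is a utility and $\phi_l$ a congestion cost.

Nair and Manjunath [1] showed that $f$ can be maximized by updating rates, link prices and routing fractions concurrently. Their theorem needs stepsizes that vanish, and a routing stepsize that becomes negligible beside the price stepsize. It also needs traffic and prices to cross the whole network within one iteration. In an operating network a router acts on old prices, its decisions reach downstream links later still, and its stepsize cannot be allowed to vanish. This paper asks how fast such a router may adapt.

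We answer the question, up to an absolute constant, for a multiplicative variant of the iteration of [1]. We keep the objective, the fixed loop-free routing graphs and the price ceilings of [1], and we add constant delays. For a nonincreasing function $g\ge0$ on the positive integers, put

$$\|g\|^2:=\sum_{T\ge1}(2T-1)\,g(T)^2.\tag{2}$$

Let every router and source use the stepsize $g(T)/M$, where $T$ and $M$ are computed from its own downstream paths. The results are as follows.

1) If $\|g\|\le1/10$, the optimum is stable, and the rates, prices and flows converge to an optimum from every admissible initial state (rates and fractions must start positive). The links may adapt at any speeds. The constant does not depend on the topology, the utilities or the number of sessions.
2) If $\|g\|>400$, there is a network with one destination, quadratic costs and link-dependent price stepsizes on which the optimum is unstable.
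3) Among networks with round trips at most $\bar T$, the largest safe constant in the rule $g(T)=\varepsilon/T$ has exact order $1/\sqrt{\log\bar T}$.

Section II gives the model and Section III the iteration. Sections IV–VI prove convergence, and Section VII proves the converse. Section VIII describes the information exchange.

### A. An interpretation of the condition

In end-to-end congestion control, a source is safe when its normalized gain times its round-trip time is small. For a router, that product is $Tg(T)$. Up to constant factors, $\|g\|^2$ is the sum of the squares of this product over $T=1,2,4,\dots$.

The sum appears because a packet meets many routers, each with a different distance left to travel. Each can move traffic between paths of unequal delay, and so bunch the arrivals at the same downstream links. These disturbances add in squares over the scales of distance. Keeping each one small is therefore not enough.

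### B. Background and Relation to Previous Work

The routing model is Gallager's [2], and price-based rate control goes back to [3], [4]. The concurrent scheme of [1] rests on two-timescale stochastic approximation [5]. Paganini and Mallada [6] analyze the same architecture in a fluid model without delays. They prove global stability with primal congestion control, exhibit oscillations with dual control, and propose an anticipative remedy. An equilibrium theory for rate control with Markovian routing is given in [7].

Delays are tolerated in [4], [8], for path-based algorithms whose stepsize is small in terms of network-wide quantities. Conditions involving only a route's own round-trip time were proposed by Johari and Tan [9] and established in [10], [11]. Kelly and Voice [12] extended them to multipath control by the sources. These conditions concern local stability. Global results for fixed routes appear in [13], [14].

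The closest recent work is on load balancing with latencies, analyzed locally in [15] and globally in [16]. In those models demands are fixed and each request meets one routing decision. We know of no earlier global theorem with local stepsize conditions for routers in series with elastic sources, and of no earlier appearance of the criterion (2).

Several of our tools are borrowed.

- Adding storage functions for sources and links is the passivity method of [17].
- Weighting each router's relative entropy by its *optimal* traffic is the performance-difference argument for Markov decision processes [18], [19].
- The source estimate uses the three-point identity of [20].
- A one-hop form of our delay error occurs in [16].

The new steps are to control this error along paths of any length (Lemmas 5 and 6), and to show that the resulting condition is necessary.

## II. Problem Formulation

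We write $l=(i,j)$ for a link from $i$ to $j$. Session $s$ has origin $o(s)$ and destination $d(s)\ne o(s)$. It has a rate ceiling $X_s$, and link $l$ has a load ceiling $c_l$.

(A1) Traffic for destination $k$ is confined to an acyclic subgraph $\mathcal G_k$ whose only sink is $k$.

(A2) $U_s$ is nondecreasing, strictly concave and continuously differentiable on $(0,X_s]$.

(A3) $\phi_l$ is twice continuously differentiable on $[0,c_l]$, with $\phi_l'\ge0$ and $\phi_l''>0$.

Node $i\ne k$ sends the fraction $p_l^k$ of its traffic for $k$ on link $l$. The vector $p_i^k$ is a probability vector on the set $O(i,k)$ of links leaving $i$ in $\mathcal G_k$. Let $\mathcal G^s$ be the part of $\mathcal G_{d(s)}$ reachable from $o(s)$, and let $w(x,p)$ be the steady loads produced by $(x,p)$. The problem is

$$\max\ f\quad\text{s.t.}\quad 0<x_s\le X_s,\qquad w_l=w_l(x,p)\le c_l.\tag{P}$$

(A4) (P) has an optimum $(x^*,p^*)$ with $x_s^*<X_s$ and $w_l^*<c_l$ for all $s$ and $l$.

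The barrier costs of [1] are covered by taking $c_l$ between the optimal load and the physical capacity.

Put $\lambda_l^*=\phi_l'(w_l^*)$. Let $q_i^{k*}$ be the shortest distance from $i$ to $k$ in $\mathcal G_k$ under these lengths, and let

$$\Delta_l^k=\lambda_l^*+q_j^{k*}-q_i^{k*}\ge0.$$

Let $t_i^{s*}$ and $y_l^{s*}$ be the flows of session $s$ through node $i$ and link $l$ under $(x^*,p^*)$. As in [1, Appendix D], (P) is equivalent to a convex program in path flows. Hence $x^*$ and $w^*$ are unique, and optimality is characterized by

$$U_s'(x_s^*)=q_{o(s)}^{d(s)*},\qquad y_l^{s*}\Delta_l^{d(s)}=0.\tag{3}$$

Time is slotted. Traffic takes $\delta_l$ slots to cross link $l$, and a message takes $\rho_l$ slots to cross it backwards. These are arbitrary nonnegative integers, and $\tau_l=\delta_l+\rho_l$. On $\mathcal G^s$ the flows obey

$$t_i^s[n]=x_s[n]\mathbf 1_{\{i=o(s)\}}+\sum_{l\text{ into }i}y_l^s[n-\delta_l],\qquad y_{(i,j)}^s[n]=t_i^s[n]\,p_{(i,j)}^{d(s)}[n],\tag{4}$$

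and $w_l[n]=\sum_sy_l^s[n]$. As in [1], [3], queues are not modeled, and a load may exceed its ceiling during a transient. By a *network* we mean all these data, subject to (A1)–(A4).

## III. Solution Approach

Let $\varsigma_l=\phi_l'(c_l)$ be the price ceiling of link $l$, and let $W_l:[\phi_l'(0),\varsigma_l]\to[0,c_l]$ be the inverse of $\phi_l'$. Put

$$\mu_l=2\max\Big\{\varsigma_l,\ \max_{0\le w\le c_l}w\phi_l''(w)\Big\}.$$

Starting from $M_k^k=0$ and $T_k^k=1$, define

$$M_i^k=\max_{l=(i,j)\in O(i,k)}(\mu_l+M_j^k),\qquad T_i^k=\max_{l=(i,j)\in O(i,k)}(\tau_l+T_j^k).\tag{5}$$

Thus $T_i^k$ is one slot plus the longest round trip from $i$ to $k$. We write $M_s$ and $T_s$ for the values at $i=o(s)$, $k=d(s)$.

Let $D(a,b)=a\log(a/b)-a+b$, with $D(0,b)=b$. For vectors, $D$ is summed over the components. In slot $n$, the flows (4) are followed by three updates.

*Links.* Link $l$ chooses any continuous nondecreasing function $h_l$ on its price interval. It obtains $\lambda_l[n]$ from

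$$h_l(\lambda_l[n])+W_l(\lambda_l[n])=h_l(\lambda_l[n-1])+w_l[n].\tag{6}$$

If the right side exceeds $h_l(\varsigma_l)+c_l$, it sets $\lambda_l[n]=\varsigma_l$.

The function $h_l$ fixes the speed of the link. With $h_l=0$, the price is the current marginal cost, up to the ceiling. For $0<b_l\le\min\phi_l''$, the choice $h_l(\lambda)=\lambda/b_l-W_l(\lambda)$ gives

$$\lambda_l[n]=\min\big\{\varsigma_l,\ \lambda_l[n-1]+b_l\big(w_l[n]-W_l(\lambda_l[n-1])\big)\big\}.\tag{7}$$

This is the price iteration of [1] with a constant stepsize.

*Routers.* With $q_k^k=0$, node $i$ computes, for $l=(i,j)\in O(i,k)$,

$$\begin{aligned}F_l^k[n]&=\lambda_l[n]+q_j^k[n-\rho_l],\\ p_l^k[n+1]&\propto p_l^k[n]\exp(-m_i^kF_l^k[n]),\\ q_i^k[n]&=\sum_{l\in O(i,k)}p_l^k[n+1]F_l^k[n].\end{aligned}\tag{8}$$

*Sources.* Session $s$ sets

$$x_s[n+1]=\arg\max_{0<x\le X_s}\Big\{U_s(x)-q_{o(s)}^{d(s)}[n]\,x-\frac{D(x,x_s[n])}{m_s}\Big\}.\tag{9}$$

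Compared with [1], exponential weights replace Euclidean projection, and a proximal step replaces the source's best response. The stepsizes $m_i^k$ and $m_s$ are positive constants.

The state at slot $n$ consists of $x[n]$, $p[n]$, $\lambda[n-1]$, and the traffic and messages in transit. It is *admissible* if:

- $0<x_s\le X_s$ and all routing fractions are positive;
- each price lies in its interval;
- the traffic in transit is nonnegative, and each message $q_j^k$ lies in $[0,M_j^k/2]$.

Admissibility is preserved by the iteration, and by (5),

$$0\le F_l^k[n],\ q_i^k[n],\ q_i^{k*}\le M_i^k/2\qquad(l\in O(i,k)).\tag{10}$$

An optimum with $p_l^{k*}\Delta_l^k=0$ for all $l,k$, together with its flows, prices and distances, is a fixed point. We call it an *equilibrium*.

We call the stepsizes *safe* on a network if the following hold for every choice of the functions $h_l$.

(C1) From every admissible state, $x[n]\to x^*$ and $\lambda[n]\to\lambda^*$, and all flows $y_l^s[n]$ converge to those of one optimum of (P).

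(C2) As an admissible initial state tends to an equilibrium, $\sup_{n\ge0}(|x[n]-x^*|+|\lambda[n]-\lambda^*|+|w[n]-w^*|)\to0$.

Our sufficient condition allows a different function $g$ for each session.

(S) For each session $s$, with $k=d(s)$, there is a nonincreasing $g_s\ge0$ such that $\|g_s\|\le1/10$, $\ m_sM_s\le g_s(T_s)$, and $m_i^kM_i^k\le g_s(T_i^k)$ at every node $i\ne k$ of $\mathcal G^s$.

Since $g_s\le\|g_s\|$, each of these products $mM$ is at most $1/10$. In Sections IV–VI we assume (S), and we fix an optimum $(x^*,p^*)$ and a trajectory from an admissible state. An omitted time index is $n$.

## IV. Transport Layer Algorithm

This section gives one inequality for each link and one for each source. For a link, put $u_l=\lambda_l-\lambda_l^*$ and

$$\psi_l=\psi_l(\lambda_l)=u_l-\frac{u_l^2}{2\mu_l},\qquad\Psi_l(\lambda)=\int_{\lambda_l^*}^{\lambda}\psi_l\,dh_l.$$

As $|u_l|\le\mu_l/2$, the function $\psi_l$ is increasing and has the sign of $u_l$. Hence $\Psi_l$ is continuous and nonnegative.

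*Lemma 1:* For every link,

$$w_l\psi_l-w_l^*u_l\ge\Psi_l(\lambda_l[n])-\Psi_l(\lambda_l[n-1])+\tfrac12\big(W_l(\lambda_l)-w_l^*\big)u_l.\tag{11}$$

*Proof:* Drop $l$ and write $W=W(\lambda[n])$. We have

$$(w-W)\psi\ge\big(h(\lambda[n])-h(\lambda[n-1])\big)\psi\ge\Psi(\lambda[n])-\Psi(\lambda[n-1]).$$

The first step is an equality unless the price is clipped. In that case $w-W$ exceeds the increment of $h$, and $\psi>0$. The second step uses the monotonicity of $\psi$ and $h$.

Next, $|u|$ is the integral of $\phi''$ between $W$ and $w^*$. Therefore $\min(W,w^*)|u|\le\frac\mu2|W-w^*|$. Together with $|u|\le\mu/2$, this gives $W|u|\le\mu|W-w^*|$. Since $u$ and $W-w^*$ have the same sign,

$$W\psi-w^*u=(W-w^*)u-\frac{Wu^2}{2\mu}\ge\tfrac12(W-w^*)u.$$

Add the two displays. ■

Until the end of Section V we fix a session $s$, write $o=o(s)$, and mostly drop the indices $s$ and $k=d(s)$. Put

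$$e_i[n]=q_i[n]-q_i^*,\qquad\Gamma(x)=U(x^*)-U(x)+q_o^*(x-x^*).$$

By (10), $|e_i|\le M_i/2$. By (3), $\Gamma$ is strictly convex, with minimum $0$ at $x^*$.

*Lemma 2:* Write $x^+=x[n+1]$. For every $\hat x\in(0,X_s]$,

$$\Gamma(x^+)-\Gamma(\hat x)+(x-\hat x)e_o\le\frac{D(\hat x,x)-D(\hat x,x^+)}{m_s}+m_sxe_o^2.\tag{12}$$

Moreover, $D(x,x^+)$ is bounded in $n$.

*Proof:* The optimality condition for (9) is

$$m_s(\hat x-x^+)(U'(x^+)-q_o)\le(\hat x-x^+)\log(x^+/x).$$

The right side equals $D(\hat x,x)-D(\hat x,x^+)-D(x^+,x)$. By concavity, the left side is at least $m_s[\Gamma(x^+)-\Gamma(\hat x)+(x^+-\hat x)e_o]$. Also, maximizing over $x^+$ and using $|m_se_o|\le1/20$,

$$m_se_o(x-x^+)-D(x^+,x)\le x\big(\exp(-m_se_o)-1+m_se_o\big)\le m_s^2xe_o^2.$$

These facts give (12). Finally, $U'\ge0$ implies $x^+\ge x\exp(-m_sq_o)$, so $D(x,x^+)\le(1+m_sq_o)X_s$. ■

## V. Network Layer Algorithm

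In this section, sums over $i$ run over the nodes of $\mathcal G^s$ other than $k$, and sums over $l=(i,j)$ run over its links. Any term containing $e_k$ is zero. Put

$$\bar F_i=\sum_{l\in O(i,k)}p_lF_l,\qquad v_i=\sum_{l\in O(i,k)}p_l(F_l-\bar F_i)^2,\qquad Q=\sum_i\frac{t_iv_i}{M_i}.$$

We shall repeatedly use the identity

$$F_l[n]-q_i^*=\Delta_l+u_l[n]+e_j[n-\rho_l].\tag{13}$$

*Lemma 3:* Write $p_i^+=p_i[n+1]$. Then

$$0\le\bar F_i-q_i\le1.1\,m_iv_i,\qquad D(p_i,p_i^+)\le m_i^2v_i,\tag{14}$$

$$q_i-\sum_{l\in O(i,k)}p_l^*F_l\le\frac{D(p_i^*,p_i)-D(p_i^*,p_i^+)}{m_i}.\tag{15}$$

*Proof:* Let $Z(r)=\log\sum_lp_l\exp(-rF_l)$ for $0\le r\le m_i$. Then $Z'(0)=-\bar F_i$ and $Z'(m_i)=-q_i$. Further, $Z''(r)$ is the variance of $F$ under a distribution bounded by $\exp(1/20)\,p_i$. Thus $0\le Z''\le1.1\,v_i$. Since $D(p_i,p_i^+)=Z(m_i)-m_iZ'(0)$, we obtain (14).

The numerator in (15) equals $-m_i\sum_lp_l^*F_l-Z(m_i)$. Convexity gives $Z(m_i)\le m_iZ'(m_i)=-m_iq_i$, which proves (15). ■

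We measure the change in a flow by $J_l[n]=D(y_l[n],y_l[n+1])$. By (4), the log-sum inequality and (14),

$$\begin{aligned}\sum_{l\in O(i,k)}J_l[n]&=D(t_i[n],t_i[n+1])+t_iD(p_i,p_i^+)\\&\le\mathbf 1_{\{i=o\}}D(x,x^+)+\sum_{l\text{ into }i}J_l[n-\delta_l]+m_i^2t_iv_i.\end{aligned}\tag{16}$$

Let $T_{\max}=\max_{i,k}T_i^k$ and $n_0=2T_{\max}$. The flows are bounded, because $x\le X_s$ and $\mathcal G^s$ is acyclic. Iterating (16) back to the source shows that $J_l[n]$ is bounded for $n\ge T_{\max}$.

We call the following sequences, for any session and link, *transit terms*:

$$y_l[n+\rho_l]e_j[n],\qquad y_l[n+\rho_l]e_j[n]^2,\qquad y_l^*e_j[n],\qquad J_l[n].$$

We write $A\preceq A'$ if

$$A[n]\le A'[n]+B[n]-B[n+1]\qquad\text{for all }n\ge n_0,$$

where $B$ is a linear combination of transit terms shifted by at most $T_{\max}$ slots. Its coefficients must not depend on the initial state. Such a $B$ is bounded. Under $\preceq$, a transit term may be exchanged with any of these shifts, since their difference telescopes.

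*Lemma 4:* Let $G[n]=\sum_it_i^*D(p_i^*,p_i[n])/m_i$. Then

$$x^*e_o\preceq\sum_ly_l^*u_l+G[n]-G[n+1].$$

*Proof:* Multiply (15) by $t_i^*$ and sum over $i$. By (13), (3) and conservation of the optimal flow, the result is

$$x^*e_o-\sum_ly_l^*u_l+\sum_ly_l^*\big(e_j[n]-e_j[n-\rho_l]\big)\le G[n]-G[n+1].\tag{17}$$

The last sum on the left telescopes. ■

We next make a similar computation with the actual flows in place of the optimal ones. These flows vary in time, so the delays leave an error. To absorb it we introduce two weights at each node. With $g=g_s$, put

$$\omega(r)=rg(r)^2+\sum_{T>r}g(T)^2,\qquad r\ge1.$$

Then $\sum_r\omega(r)=\|g\|^2\le1/100$, and $\omega(r)\ge Tg(T)^2$ whenever $r\le T$. In particular $\omega(r)>0$ for $r\le T_s$. Define

$$\theta_i=\frac12-25\sum_{r<T_i}\omega(r),\qquad\beta_i=\frac2{25}\sum_{r<T_i}\frac1{\omega(r)}.$$

Then $\frac14\le\theta_i\le\frac12$ and $\beta_ig(T_i)^2\le\frac2{25}$. Hence (S) gives

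$$\beta_i(m_iM_i)^2\le\tfrac2{25},\qquad\beta_o(m_sM_o)^2\le\tfrac2{25}.\tag{18}$$

On each link $l=(i,j)$ we have $\theta_j\ge\theta_i$ and $\beta_i\ge\beta_j$. By the Cauchy–Schwarz inequality,

$$(\theta_j-\theta_i)(\beta_i-\beta_j)\ge2(T_i-T_j)^2\ge2\tau_l^2.\tag{19}$$

Let $\chi_i(z)=z-\theta_iz^2/M_i$ and $a_i[n]=\chi_i(e_i[n])$, with $a_k=0$. The delay error on link $l$ is

$$R_l[n]=\big(y_l[n-\delta_l]-y_l[n+\rho_l]\big)a_j[n]-(\theta_j-\theta_i)\,y_l[n+\rho_l]\frac{e_j[n]^2}{M_j}.$$

*Lemma 5:*

$$\frac Q{12}+\sum_ly_l\Big(\frac{\Delta_l}2+\psi_l\Big)\preceq xa_o+\sum_lR_l.$$

*Proof:* We have $|\chi_i'|\le3/2$ on $[-M_i/2,M_i/2]$. By (14) and $m_iM_i\le1/10$,

$$a_i\ge\chi_i(\bar F_i-q_i^*)-0.165\frac{v_i}{M_i}=\sum_{l\in O(i,k)}p_l\,\chi_i(F_l-q_i^*)+(\theta_i-0.165)\frac{v_i}{M_i},$$

and $\theta_i-0.165\ge1/12$.

Fix $l=(i,j)$ and write $e=e_j[n-\rho_l]$. By (13) and (10), $\Delta_l+2(u_l+e)\le2F_l\le M_i$. Also $\mu_l+M_j\le M_i$. The Cauchy–Schwarz inequality therefore gives

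$$\frac{(F_l-q_i^*)^2}{M_i}\le\Delta_l+\frac{(u_l+e)^2}{M_i}\le\Delta_l+\frac{u_l^2}{\mu_l}+\frac{e^2}{M_j}.$$

Since $\theta_i\le1/2$, it follows that

$$\chi_i(F_l-q_i^*)\ge\frac{\Delta_l}2+\psi_l+a_j[n-\rho_l]+(\theta_j-\theta_i)\frac{e^2}{M_j}.$$

Insert this into the bound for $a_i$, multiply by $t_i$, and sum using (4):

$$\begin{aligned}xa_o+\sum_ly_l[n-\delta_l]a_j[n]\ge{}&\frac Q{12}+\sum_ly_l\Big(\frac{\Delta_l}2+\psi_l\Big)\\&+\sum_ly_l[n]\Big(a_j[n-\rho_l]+(\theta_j-\theta_i)\frac{e_j[n-\rho_l]^2}{M_j}\Big).\end{aligned}\tag{20}$$

Shifting the $l$th term of the last sum forward by $\rho_l$ slots proves the claim. ■

*Lemma 6:*

$$\sum_lR_l\preceq\frac2{25}\Big(Q+\frac{xe_o^2}{M_o}\Big)+\beta_oM_om_s\big(\Gamma(x)-\Gamma(x^+)\big).$$

*Proof:* We first show that

$$R_l\preceq(\beta_iM_i-\beta_jM_j)J_l.\tag{21}$$

The right side is nonnegative, and $R_l\le0$ if $\tau_l=0$ or $j=k$. In the remaining case, put

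$$\vartheta=\theta_j-\theta_i\in(0,\tfrac14],\qquad Y=y_l[n+\rho_l],\qquad H=\big|\sqrt{y_l[n-\delta_l]}-\sqrt Y\big|.$$

Then $|y_l[n-\delta_l]-Y|\le2\sqrt YH+H^2$ and $|a_j|\le\frac54|e_j|\le\frac58M_j$. Hence

$$R_l\le\frac52\sqrt YH|e_j|-\frac{\vartheta Ye_j^2}{M_j}+\frac58M_jH^2\le\Big(\frac{25}{16\vartheta}+\frac58\Big)M_jH^2\le\frac{2M_jH^2}\vartheta.$$

The inequality $(\sqrt a-\sqrt b)^2\le D(a,b)$ and Cauchy–Schwarz give

$$H^2\le\tau_l\sum_{r=-\delta_l}^{\rho_l-1}J_l[n+r]\preceq\tau_l^2J_l[n].$$

Now (21) follows from (19) and $M_j\le M_i$.

Multiply (16) by $\beta_iM_i$ and sum over $i$. With (18), this gives

$$\sum_l(\beta_iM_i-\beta_jM_j)J_l\preceq\beta_oM_oD(x,x^+)+\tfrac2{25}Q.\tag{22}$$

Taking $\hat x=x$ in (12) gives $D(x,x^+)\le m_s(\Gamma(x)-\Gamma(x^+))+m_s^2xe_o^2$. A second use of (18) completes the proof. ■

## VI. Concurrent Updates of Rates, Prices and Routing Fractions

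We now add the inequalities of the two layers. Restore the session indices, and define

$$V_s[n]=G_s[n]+\frac{D(x_s^*,x_s[n])}{m_s}+\beta_{o(s)}^sM_sm_s\Gamma_s(x_s[n]),$$

$$V[n]=\sum_sV_s[n]+\sum_l\Psi_l(\lambda_l[n-1]),\qquad N_s=Q_s+\frac{x_s\big(e_{o(s)}^{d(s)}\big)^2}{M_s}.$$

We measure the distance from optimality by

$$\mathcal E[n]=\sum_s\Gamma_s(x_s[n+1])+\frac12\sum_{s,l}y_l^s\Delta_l^{d(s)}+\frac12\sum_l\big(W_l(\lambda_l)-w_l^*\big)u_l.$$

Its three parts are nonnegative. They penalize wrong rates, traffic off the shortest paths, and wrong prices.

*Lemma 7:* There is a combination $B$ of shifted transit terms such that, for $n\ge n_0$,

$$\mathcal E[n]+\frac1{300}\sum_sN_s[n]\le(V+B)[n]-(V+B)[n+1].\tag{23}$$

*Proof:* Fix a session. Use $\theta_o\ge1/4$, then (12) with $\hat x=x^*$ and $m_sM_o\le1/10$:

$$xa_o\le x^*e_o-\Gamma(x^+)+\frac{D(x^*,x)-D(x^*,x^+)}{m_s}-\Big(\frac14-\frac1{10}\Big)\frac{xe_o^2}{M_o}.$$

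Combine this with Lemmas 4–6. Since $\frac1{12}-\frac2{25}=\frac1{300}$ and $\frac14-\frac1{10}-\frac2{25}>\frac1{300}$, we obtain

$$\frac{N_s}{300}+\Gamma(x^+)+\frac12\sum_ly_l\Delta_l+\sum_l(y_l\psi_l-y_l^*u_l)\preceq V_s[n]-V_s[n+1].$$

Sum over the sessions and apply Lemma 1. ■

*Lemma 8:* We have $x[n]\to x^*$, $\lambda[n]\to\lambda^*$, $w[n]\to w^*$ and $y[n+1]-y[n]\to0$. Every transit term tends to zero.

*Proof:* Since $V\ge0$ and $B$ is bounded, (23) shows that $V$ is bounded and that $\mathcal E$ and $N_s$ are summable. Hence $x\to x^*$ and $\lambda\to\lambda^*$. As $\lambda_l^*<\varsigma_l$, clipping eventually stops, and (6) gives $w\to w^*$.

Fix a session. We have $e_o\to0$, $t_iv_i\to0$, $y_l\Delta_l\to0$ and $D(x,x^+)\to0$. By (16), $J_l\to0$, and so $y_l[n+1]-y_l[n]\to0$.

We show that $t_ie_i\to0$, by induction along $\mathcal G^s$. This holds at $o$. If it holds at $i$, then by (14) and boundedness,

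$$\sum_{l\in O(i,k)}y_l(F_l-q_i^*)^2=t_iv_i+t_i(\bar F_i-q_i^*)^2\to0.$$

By (13), $y_l[n]e_j[n-\rho_l]\to0$ on every link leaving $i$. The increments of $y_l$ vanish, so also $y_l[n-\delta_l]e_j[n]\to0$. Summing over the links into $j$ continues the induction. We have also shown that the first two kinds of transit term vanish.

Finally, suppose $y_l^*>0$ and $j\ne k$. Then $j$ is reached from $o$ along links that carry optimal flow of the session. On those links the routing fractions stay bounded away from zero, because $G$ is bounded. Thus $\liminf t_j>0$, and $e_j\to0$. ■

*Theorem 1:* Under (A1)–(A4), stepsizes that satisfy (S) are safe for the iteration (4), (6), (8), (9).

*Proof:* Take a subsequence along which $p[n]$ and $y[n]$ converge, and let $\bar p$ be the limit of $p[n]$. By Lemma 8 and (4), the limiting flows are the steady flows of $(x^*,\bar p)$, and their loads are $w^*$. Hence $(x^*,\bar p)$ is optimal.

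The optimum fixed in Section III was arbitrary, so we may take it to be this one. Then $V\to0$ along the subsequence. Since $V+B$ is nonincreasing and $B\to0$, we get $V\to0$ along the whole sequence. Thus $p_i^{d(s)}[n]$ converges to $\bar p_i^{d(s)}$ wherever $t_i^{s*}>0$. Induction along $\mathcal G^s$ now gives $y_l^s[n]\to y_l^{s*}$, since at the other nodes the arriving flow tends to zero. This proves (C1).

For (C2), take the optimum to be that of the given equilibrium. Summing (23) and using $B\to0$ gives

$$\sum_{n\ge n_0}\mathcal E[n]\le V[n_0]+B[n_0].$$

Let the initial state tend to the equilibrium. The iteration is continuous, so on any fixed time interval the rates, fractions, prices, flows and messages tend to their equilibrium values. In particular $e_i\to0$ and $v_i\to0$ there, and by (16) so do the terms $J_l$ in $B[n_0]$. Hence $V[n_0]+B[n_0]\to0$. It follows that $x[n]$ and $\lambda[n]$ are uniformly close to $x^*$ and $\lambda^*$. By (6), $w[n]$ is uniformly close to $w^*$. ■

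The proof also bounds the transient. Each session contributes an amount determined by its own paths and rates.

*Corollary 1:* Suppose all $T_i^k\le T$, all paths have at most $\ell$ links, and $|O(i,k)|\le d_{\max}$. Let $m_i^k=1/(10TM_i^k)$ and $m_s=1/(10TM_s)$. Start from an admissible state with uniform routing fractions and no traffic in transit. Then

$$\begin{aligned}\sum_{n\ge0}\mathcal E[n]\le{}&\sum_l\Psi_l(\lambda_l[-1])+T\sum_s\Gamma_s(x_s[0])\\&+10T\sum_sM_s\Big(D(x_s^*,x_s[0])+Tx_s[0]+x_s^*(1+\ell\log d_{\max})\Big).\end{aligned}$$

The proof is in Appendix A.

## VII. Necessity of the Stepsize Condition

We say that a network *uses the rule* $g$ if $m_i^k=g(T_i^k)/M_i^k$ and $m_s=g(T_s)/M_s$ throughout. In this section $g$ is positive and nonincreasing, and for some integer $\bar T$,

$$\sum_{T\le\bar T}(2T-1)g(T)^2\ge400^2.\tag{24}$$

We construct an unstable network. The idea is to tune slow link prices to resonate with the routers, in a mode to which every scale of delay feeds energy. Until the proof of Theorem 2 we also assume $g(1)\le5$.

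Let $L$ be the largest integer with $2^{L+1}-1\le\bar T$. Put

$$\kappa_r=\frac{g(2^{r+1}-1)}5\quad(0\le r\le L),\qquad\epsilon_r=2^{r-1}\kappa_r\quad(1\le r\le L),$$

and let $|\epsilon|$ be the Euclidean norm of $(\epsilon_1,\dots,\epsilon_L)$. In (24), the terms $T=1,2$ contribute at most $100$. The block $2^{r+1}-1\le T<2^{r+2}-1$ contributes at most $(2^{r+2}\cdot5\kappa_r)^2=1600\epsilon_r^2$. Hence $L\ge1$ and $|\epsilon|>9$.

*The network.* Take a complete binary tree of height $L$, directed away from the root, and a small parameter $\eta>0$.

- The two links leaving a node of height $r$ are labeled $\xi_r=1$ and $\xi_r=-1$. The first has $\delta=\rho=2^{r-1}$, and the second has no delay. The leaves are thus indexed by $\xi\in\{-1,1\}^L$.
- Each tree link has $\phi(w)=\eta w^2/2$, ceiling $2^{L+1}$, and $h=0$.
- Each leaf has an *exit link*, without delay, to a common destination. It has $\phi(w)=w^2/2$, ceiling $5/2$, and $h(\lambda)=C(\xi)\lambda$, where $C(\xi)>0$ will be chosen below.
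- One session starts at the root, with target rate $x^*=2^L$. One starts at each leaf, with target rate $x^*=1$.

With these rates and equal splitting, every exit link has load $2$, and all paths of a session have the same price $q^*$. Give each session the ceiling $X_s=2x^*$ and the utility

$$U(x)=q^*(x-x^*)-\eta(x-x^*)^2/2.\tag{25}$$

For small $\eta$, (A1)–(A4) hold, and by (3) this operating point is an equilibrium. It lies in the interior of the admissible states. A node of height $r$ has $T=2^{r+1}-1$ and $M=5+O(\eta)$. Under the rule $g$, its stepsize is therefore $\kappa_r+O(\eta)$.

Near the equilibrium a tree link's price is $\eta w$, so we eliminate these prices from the state. The iteration is then a smooth map, which depends smoothly on $\eta$ down to $\eta=0$.

Give functions of $\xi$ the inner product of the uniform distribution. Let $E_r$ average over $\xi_1,\dots,\xi_r$, with $E_0=I$, and let $P_r=E_{r-1}-E_r$. These are orthogonal projections. The one-way delay to leaf $\xi$ from its ancestor of height $r$ is

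$$S_r(\xi)=\sum_{j\le r}2^{j-1}\frac{1+\xi_j}2.$$

We regard $S_r$, $C$ and $Z_r=z^{-S_r}$ as diagonal matrices, and put

$$K(z)=\kappa_0I+\sum_{r=1}^L\kappa_rZ_rP_rZ_r+\kappa_LZ_LE_LZ_L.$$

*Lemma 9:* At $\eta=0$, a number $z\ne0,1$ is an eigenvalue of the Jacobian at the equilibrium whenever

$$\det\big[(z-2+z^{-1})C+(z-1)I+K(z)\big]=0.\tag{26}$$

*Proof:* We construct a solution of the linearized iteration that is proportional to $z^n$. Let $u(\xi)$ be the amplitude of the exit price at leaf $\xi$.

At equilibrium the two costs $F_l$ at a tree node are equal, so changes in $p$ have no first-order effect on $q$. By induction on the height, the costs at height $r$ have amplitude $E_{r-1}Z_ru$, and the messages have amplitude $E_rZ_ru$. By (8) and (9), the amplitudes of the logarithms of the fractions at height $r$, of the root rate and of the leaf rates are, respectively,

$$-\frac{\kappa_rP_rZ_ru}{z-1},\qquad-\frac{\kappa_LE_LZ_Lu}{z-1},\qquad-\frac{\kappa_0u}{z-1}.$$

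The root session's flow at leaf $\xi$ in slot $n$ is its rate in slot $n-S_L(\xi)$, times the fractions used in the slots $n-S_r(\xi)$. Both sessions at a leaf have equilibrium flow $1$. Hence the exit loads have amplitude $-K(z)u/(z-1)$.

By (6), this must equal $((1-z^{-1})C+I)u$. A nonzero such $u$ exists exactly when (26) holds. ■

Expand $K(\exp\sigma)=K_0+\sigma K_1+O(\sigma^2)$. The coefficients are the real symmetric matrices

$$K_0=\kappa_0I+\sum_r\kappa_rP_r+\kappa_LE_L,$$

$$K_1=-\sum_r\kappa_r(S_rP_r+P_rS_r)-\kappa_L(S_LE_L+E_LS_L).$$

*Lemma 10:* There is a function $\nu>0$ on the leaves such that $K_0\nu>0$ at every leaf and $\langle\nu,(I+K_1)\nu\rangle<0$.

The proof is in Appendix B.

*Theorem 2:* Let $g$ be positive and nonincreasing, and let (24) hold. Then there is a network with all $T_i^k\le\bar T$ on which the rule $g$ violates (C2). It has one destination and quadratic costs and utilities. Each link runs (7) with its own stepsize $b_l\le\phi_l''$.

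*Proof:* First suppose $g(1)>5$. Take a single exit link with $h=0$, and one session with $x^*=2$ and utility (25). Its stepsize is $m=g(1)/5>1$. The linearized rate update has multiplier $(1-2m)/(1+2m\eta)$, which is below $-1$ for small $\eta$. So (C2) fails.

Now suppose $g(1)\le5$, and use the tree. Let $C_0$ be the positive diagonal matrix with entries $(K_0\nu)(\xi)/\nu(\xi)$. Then $\nu$ lies in the kernel $\mathcal K$ of $K_0-C_0$.

For small $\alpha>0$, choose $C=C_0/\alpha^2$ and substitute $z=\exp(\mathrm i\alpha+\alpha^2\zeta)$. Since $z-2+z^{-1}=-\alpha^2+2\mathrm i\alpha^3\zeta+O(\alpha^4)$, the matrix in (26) is

$$K_0-C_0+\mathrm i\alpha\,(2\zeta C_0+I+K_1)+O(\alpha^2).$$

It is analytic in $\zeta$, and the error is uniform for $\zeta$ in compact sets.

Use a real orthonormal basis adapted to $\mathcal K\oplus\mathcal K^\perp$, and divide the rows belonging to $\mathcal K$ by $\mathrm i\alpha$. As $\alpha\to0$, the matrix tends to a block triangular one. Its determinant tends, locally uniformly, to a nonzero constant times

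$$\det\big[(2\zeta C_0+I+K_1)_{\mathcal K}\big],$$

where the subscript denotes compression to $\mathcal K$.

This compressed matrix is positive definite for large real $\zeta$. By Lemma 10, it has a negative eigenvalue at $\zeta=0$. Its determinant is therefore a nonzero polynomial with a positive root. By Hurwitz's theorem, for small $\alpha$ equation (26) has a root with $\operatorname{Re}\zeta>0$, that is, with $|z|>1$.

Fix such an $\alpha$. By Lemma 9 and continuity, the Jacobian has an eigenvalue of modulus greater than one for all small $\eta>0$. A fixed point of a smooth map with such an eigenvalue is Lyapunov unstable.

In this network the fractions and session flows are continuous functions of $(x,w)$ near the equilibrium, and the messages are continuous functions of recent fractions and prices. Thus (C2) would keep the whole state near the equilibrium, and so it fails.

Finally, the links run (7) with $b_l=\eta$ in the tree and $b_l=1/(1+C(\xi))$ at the exits. ■

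The example depends on the routing update only through its linearization at $(\frac12,\frac12)$. The projected update of [1], with stepsize $m/2$, has the same linearization there. The instability is therefore not caused by the exponential weights.

We can now state the characterization.

*Theorem 3:* For the iteration (4), (6), (8), (9), on networks satisfying (A1)–(A4), the following hold.

1) Let $g$ be positive and nonincreasing. There is an $\varepsilon>0$ for which the rule $\varepsilon g$ is safe on every network if and only if $\sum_TTg(T)^2<\infty$.
2) Let $\bar T\ge2$, and consider networks with all $T_i^k\le\bar T$. The rule $\varepsilon/T$ is safe on all of them if $\varepsilon\le1/\big(10\sqrt{2+2\log\bar T}\big)$. It is unsafe on one of them if $\varepsilon\ge400/\sqrt{\log\bar T}$.
3) The stepsizes are safe if, for every session $s$, we have $m_s\le1/(10T_sM_s)$ and $m_i^{d(s)}\le1/(10T_sM_i^{d(s)})$ at every router $i$ of $\mathcal G^s$.

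*Proof:* In 1), if the series converges, apply Theorem 1 with $\varepsilon=1/(10\|g\|)$. If it diverges, every $\varepsilon g$ satisfies (24) for some $\bar T$, and Theorem 2 applies.

For 2), note that

$$\log\bar T\le\sum_{T\le\bar T}\frac{2T-1}{T^2}\le2+2\log\bar T.$$

Apply Theorem 1 to $\varepsilon/T$ truncated at $\bar T$, and Theorem 2 to $\varepsilon/T$.

For 3), take $g_s=1/(10T_s)$ on $[1,T_s]$ and zero beyond. Then $\|g_s\|=1/10$. ■

For example, $g(T)=1/\big(T\log^a(1+T)\big)$ with $a\ge0$ has a safe multiple exactly when $a>1/2$.

## VIII. Protocol for Information Exchange

A link needs only its own total load. A router sends one number $q_i^k$ per destination to its upstream neighbors in each slot, and it uses each message on arrival. It keeps no state for individual sessions.

The constants $M_i^k$ and $T_i^k$ follow from one upstream pass of (5). Each router can then set its stepsize from a rule $g$ that is fixed once for all networks. Part 3) of Theorem 3 needs one further pass, downstream, which tells each router the largest $T_s$ among the sessions that can reach it.

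## IX. Conclusion

With strictly convex link costs and constant delays, rates, prices and destination-based routing fractions can be updated concurrently, with constant local stepsizes and no ordering of their speeds. For the iteration studied here, the norm (2) decides, up to an absolute constant, which nonincreasing stepsize rules are safe on all networks.

We have not optimized the constants. The networks that defeat the rule $\varepsilon/T$ are very large when $\varepsilon$ is small, as part 2) of Theorem 3 shows they must be in their delays. They also rely on links of unequal speeds. Hard capacity constraints without link costs, time-varying delays and noisy measurements are not covered.

## Appendix A
## Proof of Corollary 1

Take $g_s=1/(10T)$ on $[1,T]$ and zero beyond, so that $\beta_o\le8T^2$. Set the rates and flows to zero for $n<0$, and set $e_j[n]=0$ wherever it is not yet defined. Then (20), the inequality in (16), and the pointwise bounds on $R_l$ and $H^2$ in Lemma 6 hold for every integer $n$.

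Sum these over $n\le n'$, and let $n'\to\infty$. The time shifts now cost nothing, because the shifted terms vanish for very negative $n$ and tend to zero by Lemma 8. Sum (11), (12) and (17) over $0\le n\le n'$, and combine everything as in Lemma 7. Besides $V[0]$, each session leaves two terms:

- the term $n=-1$ of (22), which is $\beta_oM_oD(0,x[0])\le8T^2M_ox[0]$;
- the initial messages in (17), which give $\sum_ly_l^*\sum_{r=1}^{\rho_l}e_j[-r]\le x^*TM_o/2$.

The three parts of $V_s[0]$ are at most $10TM_ox^*\ell\log d_{\max}$, $\ 10TM_oD(x^*,x[0])$ and $\frac45T\,\Gamma(x[0])$. Adding these terms gives the bound. ■

## Appendix B
## Proof of Lemma 10

We use a Riesz product, a standard test function in harmonic analysis:

$$\nu(\xi)=\prod_{r=1}^L(1+\gamma_r\xi_r),\qquad\gamma_r=\frac{\epsilon_r}{8|\epsilon|}\in(0,\tfrac18].$$

Then $\nu>0$, $\ E_L\nu=1$ and $P_r\nu=\gamma_r\xi_r\prod_{j>r}(1+\gamma_j\xi_j)$.

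### A. The quadratic form

Let $\tilde{\mathbb E}$ denote expectation when the $\xi_j$ are independent with means $\gamma_j$. Then

$$\langle S_r\nu,P_r\nu\rangle=\gamma_r\prod_{j>r}(1+\gamma_j^2)\ \tilde{\mathbb E}[S_r\xi_r],$$

$$\tilde{\mathbb E}[S_r\xi_r]=2^{r-2}(1+\gamma_r)+\gamma_r\tilde{\mathbb E}[S_{r-1}]\ge2^{r-2}.$$

Also $\langle S_L\nu,E_L\nu\rangle\ge0$. Therefore

$$\langle\nu,K_1\nu\rangle\le-\sum_r\epsilon_r\gamma_r=-\frac{|\epsilon|}8<-\frac98.$$

On the other hand, $\langle\nu,\nu\rangle=\prod_r(1+\gamma_r^2)\le\exp(1/64)<9/8$. Thus $\langle\nu,(I+K_1)\nu\rangle<0$.

### B. Positivity

At every leaf,

$$\frac{K_0\nu}\nu\ge\kappa_0-\sum_{r=1}^L\frac{\kappa_r\gamma_r}{\prod_{j\le r}(1-\gamma_j)}.\tag{27}$$

The indices $r$ with $2^{r-1}\kappa_0\le|\epsilon|$ form an initial segment $1,\dots,r_0$, possibly empty. Since $\kappa_r\le\kappa_0$, we have $\sum_{r\le r_0}\gamma_r\le1/4$. For these indices the product in (27) is at least $3/4$, so their terms total at most $\kappa_0/3$.

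For $r=r_0+a$ with $a\ge1$, we have $\kappa_r\le2^{1-r}|\epsilon|<2^{1-a}\kappa_0$. The product is at least $\frac34(\frac78)^a$. These terms total at most

$$\frac{\kappa_0}3\sum_{a\ge1}\Big(\frac47\Big)^a=\frac49\kappa_0.$$

Hence $K_0\nu\ge\frac29\kappa_0\nu>0$. ■
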